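\documentclass[12pt,notitlepage]{article}
\usepackage[top=1in,left=1.25in,right=1.25in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\Split}{\operatorname{\sf split}}
\newcommand{\Merge}{\operatorname{\sf merge}}
\newcommand{\BWT}{\mathsf{BWT}}
\newcommand{\less}{\operatorname{less}}
\newcommand{\per}{\operatorname{per}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\title{Checking Wavelet Trees and Burrows--Wheeler Transforms
Without Rebuilding Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building the wavelet tree of a packed sequence of length $n$ over
$\sigma\le n$ symbols takes $O(n\log\sigma/\sqrt{\log n})$ work. We ask how
much work is needed to decide whether a given tree is the wavelet tree of a
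given sequence. We present two randomized checkers for the word RAM, neither
of which ever rejects a correct tree. The first rejects a wrong tree with
probability at least $1/2$, in optimal $O(n\log\sigma/\log n)$ work and
$O(\log n)$ depth. The second rejects it with probability $1-n^{-c}$, for any
constant $c$, in $O(n\log\sigma/\log^{2/3}n)$ work. We give versions for
wavelet matrices and for trees of any shape with degree
$O(\log^{1-\delta}n)$, where $\delta>0$. Finally, for
$\sigma=O(\log^{1-\delta}n)$, we check the Burrows--Wheeler transform of a
packed text with the same two work and error bounds.
\end{abstract}

\section{Introduction}
A \emph{wavelet tree} represents a sequence by a tree of bitstrings, each of
which records how a subsequence is divided between two parts of the alphabet.
Since the work of Grossi et al.~\cite{GGV} it has been a standard component
of text indexes and range searching structures. For a sequence of length $n$
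over $\sigma$ symbols, the sequence and the tree both fit in
$O(n\log\sigma/\log n)$ words.

No known algorithm converts one into the other in that much work for general
$\sigma$. Babenko et al.~\cite{BGKS} and Munro et al.~\cite{MNV} build the
tree in $O(n\log\sigma/\sqrt{\log n})$ work, and for small alphabets
$O(n\log^2\sigma/\log n)$ suffices~\cite{BP}. Shun~\cite{Shun} parallelized
the construction and extended it to several variants of the tree. To our
knowledge these are still the best published work bounds; see~\cite{KK26}.
The same factor of $\sqrt{\log n}$ appears in counting inversions~\cite{CP}
and in computing the Burrows--Wheeler transform (BWT)~\cite{KK19}. Kempa and
Kociumaka~\cite{KK25} organized the problems with this overhead into a
hierarchy of reductions.

This paper asks whether the overhead must also be paid to \emph{check} a
wavelet tree. The input is a sequence and a tree, produced perhaps by an
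unreliable machine, and we must decide whether the tree is exactly right.
Sampling queries is not enough, since exchanging two adjacent bits of a node
corrupts only two symbols. Comparing hashes of the bitstrings seems to require
the correct tree. We know of no earlier method that is faster than rebuilding.

Our first checker takes $O(n\log\sigma/\log n)$ work, which is optimal, and
$O(\log n)$ depth. It accepts a wrong tree with probability at most $1/2$. It
rests on a short observation: a one-bit hash of every symbol can be decoded
from the tree in a single pass. Reducing its error to $n^{-c}$ by repetition
would cost more than rebuilding. Our second checker reaches error $n^{-c}$ in
$O(n\log\sigma/\log^{2/3}n)$ work, which improves on the bounds above whenever
$\log\sigma=\omega(\log^{1/3}n)$. It gives the elements of a node names that
can be computed from either representation, while moving only
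$O(\log^{1/3}n)$ bits per element through the tree. We extend both checkers to
the variants considered by Shun, and then to the BWT over small alphabets. For
example, the BWT of a binary text can be checked with constant error in
$O(n/\log n)$ work, whereas the best published bound for computing it is
$O(n/\sqrt{\log n})$. Table~\ref{table} lists the results.

The first checker is in the spirit of Freivalds' test for matrix
products~\cite{Freivalds}. The second ends by hashing two multisets, a device
of Wegman and Carter~\cite{WC} that Blum and Kannan~\cite{BK} applied to
checking sorting. Suffix arrays can be checked in $O(n)$
work~\cite{BurkhardtK}, which is linear in their size but not in the size of a
packed BWT. We also borrow big nodes from~\cite{BGKS,MNV}, domain
decomposition from~\cite{Fuentes,Labeit,Shun}, and the description of the BWT
by wavelet trees from~\cite{KK19}.

\begin{table}[t]
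\centering\small
\begin{tabular}{llll}
\toprule
Structure & Method & Work & Error\\
\midrule
Balanced binary tree, & Rebuild~\cite{BGKS,MNV,Shun}
 & $O(n\log\sigma/\sqrt{\log n})$ & $0$\\
balanced multiary tree, & \textbf{This paper}
 & $O(n\log\sigma/\log n)$ & $1/2$\\
wavelet matrix & \textbf{This paper}
 & $O(n\log\sigma/\log^{2/3}n)$ & $n^{-c}$\\
\midrule
BWT & Rebuild~\cite{KK19} & $O(n\log\sigma/\sqrt{\log n})$ & $0$\\
 & \textbf{This paper} & $O(n\log\sigma/\log n)$ & $1/2$\\
 & \textbf{This paper} & $O(n\log\sigma/\log^{2/3}n)$ & $n^{-c}$\\
\bottomrule
\end{tabular}
\caption{Bounds for checking packed inputs. The degree of the multiary tree
(a power of two) and the alphabet size of the BWT are $O(\log^{1-\delta}n)$.
Other tree shapes are covered by Theorem~\ref{thm:general}.}
\label{table}
\end{table}

\section{Preliminaries}
We use the word RAM with $\Theta(\log n)$-bit words, in which a random word
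costs unit work. \emph{Work} is the total number of operations. \emph{Depth}
is parallel time with concurrent reads; where we state no depth, the algorithm
is sequential. Logarithms are binary, $c,\delta>0$ are constants, $n$ is
sufficiently large, and inputs have size $n^{O(1)}$. We assume
$2\le\sigma\le n$ and round $\sigma$ up to a power of two. Note that
$\sigma=O(n\log\sigma/\log n)$.

Let $\lambda=\lfloor(\log n)/8\rfloor$. A function of $3\lambda+o(\log n)$
bits that can be evaluated in polylogarithmic work can be tabulated in
$O(\sqrt n)$ work. All of our lookup tables are of this kind.

All sequences are \emph{packed}, so $m$ fields of $b$ bits occupy
$O(1+mb/\log n)$ words. For a bitstring $B$ and a list $Z$ of the same length,
$\Split(B,Z)$ returns the sublists $Z_0$ and $Z_1$ at the zeros and ones of
$B$. Its inverse is $\Merge(B,Z_0,Z_1)$. For $b\le\lambda$ both take
$O(1+mb/\log n)$ work, using one lookup per $\lfloor\lambda/b\rfloor$ fields.

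A \emph{shape} is an ordered rooted tree, stored in breadth-first order, whose
leaves are the symbols. Internal nodes have at least two children, and a
symbol need not occur in the sequence. For a sequence $S$ and a node $v$, let
$S_v$ be the subsequence of symbols that lie below $v$. The \emph{wavelet
tree} of $S$ stores a string $B_v$ at each internal node, where $B_v[i]$ is
the index of the child leading to $S_v[i]$. The \emph{balanced} shape is the
complete binary tree of height $\log\sigma$, in which the path to a symbol is
its binary expansion.

A \emph{candidate} is a shape with a string $B_v$ of child indices at each
internal node. We write $\nu$ for its number of nodes, including leaves, and
$M$ for the total number of bits in its strings. Put $n_v=|S|$ at the root. If
$u$ is child $a$ of $v$, let $n_u$ be the number of occurrences of $a$ in
$B_v$. The candidate is \emph{well-formed} if $|B_v|=n_v$ at every internal
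node. For binary shapes, this is tested in $O(M/\log n+\nu)$ work and
$O(\log n)$ depth, by counting ones in $\lambda$-bit chunks and taking prefix
sums. Our checkers first reject any candidate that fails this test.

A well-formed candidate is the wavelet tree of exactly one sequence, which we
call $S'$. Indeed, $S'_v$ must consist of $n_v$ copies of $v$ at a leaf, and
at an internal node it must be the interleaving of the children's sequences
prescribed by $B_v$. The candidate is therefore correct if and only if $S=S'$.
A checker has \emph{error} $\epsilon$ if it always accepts a correct candidate
and accepts each wrong one with probability at most $\epsilon$.

\section{Review of Big Nodes}\label{sec:review}
There are two ways to move information through a binary wavelet tree. A
\emph{sweep} carries a $b$-bit field for every element down the tree by
splits, or up the tree by merges, in $O(Mb/\log n+\nu)$ work. Alternatively,
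one word operation moves a single element across many levels. The construction
of~\cite{BGKS,MNV} calls an internal node \emph{big} if its depth is a
multiple of $t$. It moves elements one at a time between big nodes, and sweeps
$t$-bit fields over the levels in between. Per word of the tree this costs
$O((\log n)/t+t)$, which is smallest for $t=\sqrt{\log n}$.

We use big nodes to reduce checking to trees of height $t\le\lambda$. Let
$|S|=m\le n$. For a big node $u$, obtain $Y_u$ from $S_u$ by replacing each
symbol with the first $t$ bits of the path from $u$ to it, padded with zeros
if the path is shorter. Define $Y'_u$ from $S'_u$ in the same way. The depths
of the symbols of $S'$ sum to $M$, so $\sum_u|Y'_u|=\sum_u n_u\le m+M/t$.

To compute the lists $Y_u$, store at each node its nearest big proper ancestor
and the path from that ancestor. For each $i$ in order, climb from the leaf
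$S[i]$ and append one value at each big ancestor. Reject as soon as some
$|Y_u|$ exceeds $n_u$, or if $|Y_u|<n_u$ at the end. Otherwise let $Y$ and
$Y'$ be the concatenations of the $Y_u$ and of the $Y'_u$, in the same order.
The list $Y_u$ determines the true bitstrings on the $t$ levels starting at
$u$. Hence $Y=Y'$ if and only if $S=S'$.

We do not compute $Y'$, but we can assemble its balanced wavelet tree. For
each big node $u$ in order, visit the nodes $v$ reached from $u$ by a path
$\alpha$ with $|\alpha|<t$. If $v$ is internal, append $B_v$ to node $\alpha$
of the new tree. If $v$ is a leaf, append $n_v$ zeros to each node $\alpha0^i$
with $|\alpha|+i<t$. This proves the following lemma.

\begin{lemma}\label{lem:big}
Let $t\le\lambda$, and let $\nu'$ count the leaves whose depth is not a
multiple of $t$. Checking a well-formed binary candidate for $m\le n$ symbols
reduces deterministically, in $O(m+M/t+\nu+t\nu'+\sqrt n)$ work, to checking a
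well-formed balanced candidate of height $t$ for at most $m+M/t$ symbols.
\end{lemma}

\section{Wavelet Tree Checking Algorithms}
We describe the checker with constant error, then the checker with
polynomially small error, and then the variants.

\subsection{Checking in linear work}\label{sec:linear}
Consider a well-formed binary candidate of height $h$, with $|S|=m\le n$.
Choose an independent random bit $f(a)$ for each leaf $a$, and apply $f$ to
sequences symbol by symbol. At a leaf $a$, let $Z_a$ consist of $n_a$ copies
of $f(a)$. At an internal node $v$ with children $v_0$ and $v_1$, let
\[
 Z_v=\Merge(B_v,Z_{v_0},Z_{v_1}).
\]
Accept if the string at the root equals $f(S)$.

Merging commutes with $f$, so $Z_v=f(S'_v)$ by induction. If $S=S'$ we accept.
If $S[i]\ne S'[i]$ for some $i$, then $f(S[i])\ne f(S'[i])$ with probability
$1/2$, and in that case we reject.

The strings $Z_v$ take one sweep with one-bit fields. If a symbol has at most
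$\lambda$ bits, we compute $f(S)$ with a table that applies $f$ to a chunk of
symbols. Otherwise $S$ occupies $\Omega(m)$ words and we treat its symbols one
by one. The total work is
\begin{equation}\label{eq:linear}
 O\bigl((m\log\nu+M)/\log n+\nu+\sqrt n\bigr).
\end{equation}
The prefix sums from the well-formedness test tell each chunk of $B_v$ where
to read $Z_{v_0}$ and $Z_{v_1}$. After output words have been assigned to
nodes by further prefix sums, each level of the sweep therefore has constant
depth. All other steps, including building the tables, have depth $O(\log n)$.
The total depth is $O(h+\log n)$.

For a lower bound, run any checker with error $1/2$ on a correct input.
Changing a single bit of $S$ makes the input wrong. Each word of $S$ must
therefore be read with probability at least $1/2$. For the balanced shape we
obtain the following theorem.

\begin{theorem}\label{thm:linear}
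A balanced wavelet tree can be checked against a packed sequence with error
$1/2$ in $O(n\log\sigma/\log n)$ work and $O(\log n)$ depth. This work bound
is optimal.
\end{theorem}

\subsection{Checking with high probability}\label{sec:whp}
A sweep of $b$-bit hashes misses a single wrong symbol with probability
$2^{-b}$, so wider hashes alone do not beat rebuilding. Our plan is to give
the elements of a node distinct \emph{names}, and to compare the two multisets
of pairs (name, next bits of the symbol). This comparison needs only a sum of
long hash values, and those never move through the tree. The difficulty lies
in choosing the names. The position of an element in the sequence is too long
to sweep down, and its ranks in the nodes that it visits are too long to sweep
up. We will use a prefix of its position, whose length adapts to the node,
followed by a short random color.

Let $k=\lceil\log^{1/3}n\rceil$ and $t=Jk$, where $1\le J\le k$. We first
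check a list $Y$ of $m$ integers of $t$ bits against a well-formed balanced
candidate of height $t$, which encodes an unknown list $Y'$. In this
subsection a \emph{digit} is a group of $k$ bits. Digits are numbered from
$0$, starting with the most significant.

\myparagraph{Blocks} Cut the positions into blocks of $s=2^{t+k}=n^{o(1)}$
consecutive positions. We charge a shorter last block as if it were full. Our
budget is $O(stk/\log n)$ work per block. Call a quantity \emph{negligible} if
it is at most $(s/2^k)\log^{O(1)}n$. Since $2^k$ exceeds every fixed power of
$\log n$, negligible work is within the budget. The number of nodes in the
tree is negligible.

The wavelet tree of a block of $Y'$ consists of one substring of each $B_v$.
We extract these substrings from the top down, keeping a read pointer at each
node and finding their lengths by counting bits at the parent. We also store
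prefix counts of ones for every $\lambda$ bits. This takes $O(st/\log n)$ work
per block. Rank, select (by binary search), and access queries in the block's
tree then take polylogarithmic work.

From now on $Y$ and $Y'$ refer to one block. Its positions are integers
$x\in[0,s)$, written with $J+1$ digits.

\myparagraph{Cells} For $0\le j<J$, \emph{checkpoint} $j$ consists of the
nodes at depth $jk$. We identify a node with its path. For a checkpoint node
$v$ and a string $p$ of at most $J+1$ digits, let
\[
 E_{v,p}=\{x:\ Y'[x]\text{ begins with }v\text{ and }x\text{ begins with }p\}.
\]
These elements are consecutive in node $v$, and two rank queries find their
interval. Call $(v,p)$ \emph{heavy} if $|E_{v,p}|>4^k$. Call it a \emph{cell}
if it is not heavy but $(v,p')$ is heavy for every proper prefix $p'$ of $p$.
A pair with $|p|=J+1$ is never heavy, so the cells of $v$ partition its
elements.

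For fixed $j$ and $|p|$ the sets $E_{v,p}$ are disjoint. Thus there are at
most $J(J+1)s/4^k$ heavy pairs. A cell either has empty $p$ or extends a heavy
pair by one digit, so the number of cells is at most
\[
 2^t+J(J+1)s/2^k,
\]
which is negligible. We list all cells and their intervals with negligible
work, by starting from the empty prefix at each checkpoint node and extending
the heavy pairs.

\myparagraph{Profiles} Let $a_j(x)$ be the length of $p$ in the cell $(v,p)$
that contains $x$ at checkpoint $j$. If $v'$ is a descendant of $v$, then
$E_{v',p}\subseteq E_{v,p}$. It follows that
\[
 J+1\ge a_0(x)\ge a_1(x)\ge\dots\ge a_{J-1}(x)\ge0.
\]
Define the \emph{profile} of $x$ to be
\[
 \pi(x)=\sum_{j=0}^{J-1}2^{\,a_j(x)+J-1-j}.
\]
The exponents strictly decrease with $j$. So $\pi(x)$ has at most $2k+1$ bits,
and its $(j+1)$st highest one determines $a_j(x)$. Thus $x$ and $O(k)$ further
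bits specify the prefixes $p$ at all $J$ checkpoints.

We now perform three sweeps, each with $O(k)$-bit fields and hence within the
budget.
\begin{enumerate}
\item Sweep upward, starting with zero fields at the leaves. At checkpoint
$j$, set bit $|p|+J-1-j$ in all fields of each cell $(v,p)$, a word at a time.
The root receives the profiles in order of position.
\item Give each position $x$ an independent random \emph{color} $\chi(x)$ of
$4k$ bits, and sweep the colors down. Keep their lists at the checkpoints.
\item For each $j$, fill every node at depth $(j+1)k$ with copies of the last
digit of its path, and sweep up $k$ levels. Every element $x$ at checkpoint
$j$ receives digit $j$ of $Y'[x]$.
\end{enumerate}

\myparagraph{Collisions} A pair $(x,j)$ is a \emph{collision} if another
element in the cell of $x$ at checkpoint $j$ has the same color as $x$. We
find all collisions. In a cell with $g\le4^k$ elements, attach to each color
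its $2k$-bit index in the cell, and radix sort by color using $4k$ splits.
Then scan overlapping chunks by table lookup to report neighbors of equal
color. This takes $O(k+gk^2/\log n)$ work, plus constant work per collision.
The cell sizes sum to at most $Js$, and $Jk^2=tk$, so the sorting and scanning
are within the budget.

For each collision we recover $x$ by select queries, read $Y'[x]$ by an access
query, and reject if $Y'[x]\ne Y[x]$. A given pair $(x,j)$ is a collision with
probability at most $4^k/2^{4k}=4^{-k}$. The expected number of collisions
over all blocks is therefore at most $\mu=\lceil m/s\rceil Js/4^k$. If their
number exceeds $6(\mu+n^{1/3})$, we stop and accept. Blocks have independent
colors and each contributes at most $Js$ collisions, so by a Chernoff bound
this happens with probability at most $2^{-n^{1/3}/(Js)}\le n^{-c}/2$. The
work spent on collisions is thus always negligible on average over the blocks,
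apart from an additive $O(\sqrt n)$.

\myparagraph{Comparing the records} For $U\in\{Y,Y'\}$, define the
\emph{record}
\begin{multline*}
 r_j(x,U)=\bigl(\text{first $jk$ bits of }U[x],\
 \text{first $a_j(x)$ digits of }x,\\
 \chi(x),\ \text{digit $j$ of }U[x]\bigr).
\end{multline*}
In both cases $a_j(x)$ is the value defined by the candidate. There are only
$2^{O(t)}=n^{o(1)}$ possible records. Assign to each possible record $r$ an
independent random integer $R(r)$ of $\lceil c\log n\rceil+1$ bits, shared by
all blocks. We compute
\[
 F(U)=\sum_x\sum_{j=0}^{J-1}R\bigl(r_j(x,U)\bigr)
\]
for both lists, and reject if $F(Y)\ne F(Y')$. These sums fit in $O(1)$ words.
If no block is rejected, we accept.

We compute $F(Y)$ at the root. The inner sum depends only on $x$, $Y[x]$,
$\pi(x)$, and $\chi(x)$. One table takes a starting position and
$\lfloor\lambda/(4t)\rfloor$ consecutive entries from each of the three lists,
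and returns their total contribution. This takes $O(st/\log n)$ work.

We compute $F(Y')$ cell by cell. All records from the cell $(v,p)$ begin with
$v$ and $p$, and the second and third sweeps supplied their other components.
Another table takes $(v,p)$ and $\lfloor\lambda/(4k)\rfloor$ consecutive
colors and digits, and returns their total contribution. This takes
$O(Jsk/\log n)$ work, plus constant work per cell. Both tables also take a
length, to allow for incomplete chunks.

\myparagraph{Correctness} If $Y=Y'$, no test rejects. Otherwise, fix a block
on which they differ. Let $j$ be the smallest index such that $Y[x]$ and
$Y'[x]$ differ in digit $j$ for some $x$ in the block, and fix such an $x$. If
$(x,j)$ is a collision, the direct comparison rejects.

Suppose it is not. By the minimality of $j$, for every position $z$ the
records $r_j(z,Y)$ and $r_j(z,Y')$ agree in their first three components.
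These components are the cell and the color of $z$, and no $z\ne x$ shares
both with $x$. Records of other checkpoints have a first component of a
different length. Hence $r_j(x,Y)$ occurs exactly once among the records of
$Y$, and not at all among those of $Y'$. Fix the colors and all other values
of $R$. At most one value of $R(r_j(x,Y))$ then gives $F(Y)=F(Y')$, so the
sums agree with probability at most $n^{-c}/2$. Adding the probability of
stopping early gives the following lemma.

\begin{lemma}\label{lem:core}
Let $k=\lceil\log^{1/3}n\rceil$, and let $t\le k^2$ be a positive multiple of
$k$. A well-formed balanced candidate of height $t$ for $m$ packed symbols can
be checked with error $n^{-c}$ in $O(mtk/\log n+\sqrt n)$ work.
\end{lemma}

Now consider a balanced tree of height $L=\log\sigma$. If $L\le k$, we rebuild
it with a sweep of $L$-bit fields in $O(nLk/\log n)$ work. If $k<L\le k^2$, we
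prepend zeros to the symbols to make the height a multiple of $k$, and apply
Lemma~\ref{lem:core}. On the candidate, this adds a chain of all-zero
bitstrings above the root, and it at most doubles the height. If $L>k^2$, we
pad in the same way to a multiple of $t=k^2$, making the other child of each
chain node an unused leaf. Then $\nu'<t$, and Lemma~\ref{lem:big} produces an
instance with $O(nL/t)$ symbols in $O(nL/t)$ work. Lemma~\ref{lem:core} checks
it with constant work per symbol, because $tk=O(\log n)$. In all three cases
we have the following bound.

\begin{theorem}\label{thm:whp}
For every constant $c>0$, a balanced wavelet tree can be checked against a
packed sequence with error $n^{-c}$ in $O(n\log\sigma/\log^{2/3}n)$ work.
\end{theorem}

The exponent comes from balancing three costs per word of the tree, where
construction balances two. They are $(\log n)/t$ for the big nodes, $t/k$ for
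the profiles, and $k$ for the colors and digits.

\subsection{Variants}\label{sec:variants}
\myparagraph{Binary trees of any shape} The bound~\eqref{eq:linear} already
holds for every binary shape. For error $n^{-c}$, Lemmas~\ref{lem:big}
and~\ref{lem:core} with $t=k^2$ give $O(m+M/\log^{2/3}n+\nu\log n+\sqrt n)$
work. Neither bound restricts the height.

\myparagraph{Multiary trees} Suppose that all degrees are
$O(\log^{1-\delta}n)$. Replacing each string $B_v$ by its own balanced wavelet
tree gives an equivalent binary candidate with $O(\nu)$ nodes and $M$ bits, in
$O(M\log\log n/\log n+\nu)$ work. This suffices for error $n^{-c}$. To keep
the bound~\eqref{eq:linear}, however, we need a faster multiway merge. Let
$B_v$ consist of $g$ indices in $[0,d)$, and let $Z_0,\dots,Z_{d-1}$ be the
bitstrings at the children. We merge them in $O(g\log d/\log n+d)$ work.

Divide $B_v$ into \emph{groups} of $\lambda$ indices and \emph{ranges} of $d$
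groups. The histogram of any part of a range takes
$O(d\log\log n)=o(\log n)$ bits. We find the histogram of each group with
$O(\log d)$ lookups, and we can add two histograms in constant work. Unpacking
one histogram per range also gives the counts for the well-formedness test.

For an interval $I$ of $B_v$, let $G_I$ be the output bits at the positions in
$I$, stably sorted by their indices in $B_v$. If $I$ is a range with histogram
$H$, then $G_I$ is the concatenation of the next $H_a$ unread bits of each
$Z_a$, and we form it in $O(d)$ work. If $I$ is cut into a left part and a
right part with histograms $H$ and $H'$, then splitting $G_I$ by the mask
\[
 0^{H_0}1^{H'_0}\,0^{H_1}1^{H'_1}\cdots0^{H_{d-1}}1^{H'_{d-1}}
\]
gives the strings $G$ of the two parts. Each $\lambda$-bit chunk of the mask
is found by one lookup on $H$, $H'$, and the chunk number. We reach single
groups after $\lceil\log d\rceil$ rounds of halving, each with constant work
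per group.

Within a group, a table takes the current string $G$, its histogram, and the
next $\lfloor\lambda/\lceil\log d\rceil\rfloor$ indices. It returns their
output bits, together with the string and histogram for the rest of the group.
This takes $O(\log d)$ lookups per group. The total work is
$O(\lceil g/\lambda\rceil\log d+d\lceil g/(d\lambda)\rceil)
=O(g\log d/\log n+d)$. Summing over the nodes proves the next theorem.

\begin{theorem}\label{thm:general}
Consider a candidate of any shape, with $\nu$ nodes, degrees
$O(\log^{1-\delta}n)$, and $M$ bits in its strings. It can be checked against
a packed sequence of length $m\le n$
\begin{itemize}
\item with error $1/2$ in $O((m\log\nu+M)/\log n+\nu+\sqrt n)$ work, and
\item with error $n^{-c}$ in $O(m+M/\log^{2/3}n+\nu\log n+\sqrt n)$ work.
\end{itemize}
\end{theorem}

A balanced multiary tree of degree $d=O(\log^{1-\delta}n)$, a power of two,
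keeps every $(\log d)$th level of the balanced shape. It has $M=n\log\sigma$
and $\nu=O(\sigma)$, and the replacement above turns it into a balanced binary
tree. The work bounds of Theorems~\ref{thm:linear} and~\ref{thm:whp} therefore
hold for it.

\myparagraph{Wavelet matrix} Level $\ell$ of a wavelet matrix~\cite{CN} is the
concatenation of the balanced tree's bitstrings at depth $\ell$, ordered by
their reversed paths. Suppose we are given any $\log\sigma$ bitstrings of
length $n$. Assign the interval $[0,n)$ to the root. If a node has the
interval $[x,y)$, give its children the intervals $[\rho_0(x),\rho_0(y))$ and
$[\rho_0(n)+\rho_1(x),\rho_0(n)+\rho_1(y))$, where $\rho_b(x)$ counts the bits
$b$ before position $x$ on the node's level. By induction, the intervals
partition each level in the order of reversed paths. Copying them out gives a
well-formed candidate that is correct exactly when the given bitstrings are.
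This takes $O(n\log\sigma/\log n)$ work and $O(\log n)$ depth, and any stored
counts of zeros are checked along the way. So Theorems~\ref{thm:linear}
and~\ref{thm:whp} hold for wavelet matrices.

\myparagraph{Rank and select structures} The binary rank and select structures
of~\cite{BGKS,Shun} are built deterministically in work linear in the number
of words. If a candidate includes them, we rebuild them from its bitstrings
and compare.

\section{Checking the Burrows--Wheeler Transform}
Let $T[1..n]$ be a packed text over $\sigma=O(\log^{1-\delta}n)$ letters,
ending in a unique smallest letter $\$$, and put $T[0]=\$$. The string $\BWT$
lists the letters $T[i-1]$ in the lexicographic order of the suffixes
$T[i..n]$, for $1\le i\le n$. Given a packed string $C[1..n]$, we want to
decide whether $C=\BWT$. We reduce this deterministically to
Theorem~\ref{thm:general}. The reduction must itself take only
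$O(n\log\sigma/\log n)$ work, including on the periodic parts of $T$.

\subsection{The transform as a forest}
Let $\tau=\lfloor(\log_\sigma n)/20\rfloor$. The \emph{window} at position $i$
is $W(i)=T[i..\min(n,i+2\tau-1)]$, and $\per(V)$ is the shortest period of a
string $V$. We use the following results of Kempa and
Kociumaka~\cite[Fact~3.2, Theorems~4.3 and~8.11, and Section~5]{KK19}. In
$O(n/\tau)$ deterministic work one can compute a set of $O(n/\tau)$ positions,
called \emph{samples}, with these properties.
\begin{enumerate}
\item[(a)] Position $n$ is a sample, and whether $i$ is a sample depends only
on $W(i)$.
\item[(b)] For a sample $s$, let $s^-$ be the previous sample, or $0$ if there
is none. If the \emph{gap} $s-s^-$ exceeds $\tau$, then
$\per(T[s^-+1..s+2\tau-2])\le\tau/3$.
\end{enumerate}
(The samples are a $\tau$-synchronizing set together with the last $2\tau-1$
positions.) Within the same bound one can sort the suffixes starting at
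samples, and build a structure that finds the longest common prefix of any two
suffixes in constant work. Any two substrings of $T$ can then be compared in
constant work.

Let $s(i)$ be the first sample at or after $i$. The \emph{context} of $i$ is
$D(i)=T[i..\min(n,s(i)+2\tau-1)]$, and its \emph{depth} is $s(i)-i$. If $D(i)$
is a prefix of $T[i'..n]$, then $i'$ has the same context and depth. To see
this, note that $i'=i$ if $D(i)$ ends in $\$$. Otherwise $D(i)$ contains the
windows at $i,\dots,s(i)$, and (a) applies. So no context is a proper prefix
of another, and the positions with context $X$ form an interval $I(X)$ in
suffix order. These intervals appear in the lexicographic order of the
contexts. Within $I(X)$, the positions $i$ are ordered as the suffixes at
$s(i)$ are.

The contexts are the internal nodes of a forest whose roots are the contexts
of depth $0$. If $X=D(i)$ and $a=T[i-1]$, then child $a$ of $X$ is a leaf when
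$i-1$ is a sample or $0$, and is the context $aX$ otherwise. This does not
depend on the choice of $i$: we have $i-1=0$ exactly when $a=\$$, and
otherwise $aX$ determines $W(i-1)$. Each sample $s$ defines the leaf reached
from the root $W(s)$ along $T[s-1],\dots,T[s^-]$.

For each root, list the leaves of the samples with that window, in suffix
order. By the ordering within $I(X)$, the wavelet tree of this sequence stores
exactly $\BWT[I(X)]$ at node $X$. This is the correspondence that underlies
the construction in~\cite{KK19}.

\subsection{Contracting and locating the nodes}
The forest may have $\Theta(n)$ nodes, so we cannot build all of it. It has
$O(\sigma^{2\tau})=O(n^{0.1})$ roots. Call a context \emph{shallow} if its
depth is less than $\tau$, and \emph{deep} otherwise. There are
$O(\sigma^{3\tau})=O(n^{0.15})$ shallow contexts.

A deep context comes from a gap longer than $\tau$. By the periodicity
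lemma~\cite{FW}, every substring of length $\tau$ of the periodic string in
(b) has the same shortest period $p$ as the whole string. In particular $W(s)$
determines $p$, and the context is obtained from $W(s)$ by continuing this
period to the left. So the deep contexts of each tree lie on a single path,
which we call its \emph{spine}.

Call a context \emph{explicit} if it is shallow or is the parent of a leaf,
and \emph{implicit} otherwise. The gaps sum to $n$, so they take at most
$\sqrt{2n}$ distinct values. Each spine therefore has at most $\sqrt{2n}$
explicit contexts, and there are $O(n^{0.6})$ explicit contexts in all. The
only child of an implicit context $X$ is the next node of its spine. Hence
\begin{equation}\label{eq:run}
 \text{every letter of $\BWT[I(X)]$ equals $V[\per(V)]$, where $V=X[1..\tau]$.}
\end{equation}

The leaf of a sample $s$ with gap $g$ is identified by $W(s)$, $g$, and the
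first $\min(g,\tau)$ letters of $T[s^-..s-1]$. These keys have $O(\log n)$
bits. Radix sorting them finds the distinct leaves and their multiplicities in
$O(n/\tau)$ work. In a further $n^{0.6}\log^{O(1)}n$ work, we build the forest
with its implicit nodes contracted and compute $|I(X)|$ for every explicit
$X$. We keep an occurrence in $T$ of each explicit context. For each root we
also keep a sample with the longest gap, which supplies an occurrence of every
context on its spine.

It remains to locate the intervals. For a string $V$, define
\[
 \less(V)=\sum_{\text{contexts }X<V}|I(X)|.
\]
We need this value for the explicit contexts and for all strings of length
$\tau$, which is $O(n^{0.6})$ strings in total. We sum over the shallow
contexts directly.

For a spine with period $p$, let $X_j$ be its context of depth $j$, and treat
each residue of $j$ modulo $p$ separately. By periodicity, the contexts of one
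residue class have the form $X,QX,Q^2X,\dots$ for a string $Q$ of length $p$.
This sequence is lexicographically monotone, since $Q^iX$ compares with
$Q^{i+1}X$ as $X$ does with $QX$. A binary search therefore finds its members
that are smaller than $V$, which form a prefix or a suffix of the sequence.

The size $|I(X_j)|$ is the number of samples of this root whose gap exceeds
$j$. As a function of $j$, it is a step function with at most $\sqrt{2n}$
steps. For each spine and residue we store the partial sum at every step,
using $n^{0.6}\log^{O(1)}n$ work overall. A sum over a prefix or suffix of a
class then takes one more binary search. There are $O(n^{0.1}\tau)$ classes,
so one value $\less(V)$ takes $O(n^{0.15})$ work, and all of them take
$O(n^{0.75})$.

We now know each explicit interval $I(X)$, since it begins at $\less(X)+1$.
Remove these intervals from $[1,n]$, and cut what remains after position
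$\less(V)$ for every $V$ of length $\tau$. Each of the $O(n^{0.6})$ resulting
pieces is a union of intervals of implicit contexts with the same known prefix
$V$. We test a word at a time that $C$ has the letter required
by~\eqref{eq:run} throughout each piece, and reject if it does not.

If these tests pass, then $C=\BWT$ exactly when $C[I(X)]=\BWT[I(X)]$ for every
explicit $X$. Store $C[I(X)]$ at node $X$ of the contracted forest, and add
unused leaves so that each internal node has $\sigma$ children. Contraction
does not change the correct strings at explicit nodes. We can therefore check
each tree against its sequence of leaves using Theorem~\ref{thm:general}, and
accept if all trees are accepted. Over the $O(n^{0.1})$ trees, the sequences
have total length $O(n/\tau)$, the strings have at most $n\log\sigma$ bits,
and there are $O(\sigma n^{0.6})$ nodes. A wrong $C$ that reaches this step
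has at least one wrong tree, so the error bound is that of a single check.
Since $n/\tau=O(n\log\sigma/\log n)$, we have proved the following theorem.

\begin{theorem}
Let $T$ be a packed text of length $n$ over $\sigma=O(\log^{1-\delta}n)$
letters that ends in a unique smallest letter. Whether a given packed string
is the BWT of $T$ can be checked with error $1/2$ in $O(n\log\sigma/\log n)$
work, and with error $n^{-c}$ in $O(n\log\sigma/\log^{2/3}n)$ work.
\end{theorem}

The first bound is optimal, by the argument of Section~\ref{sec:linear}
applied to the words of $C$.

\section{Conclusion}
Wavelet trees, and Burrows--Wheeler transforms over small alphabets, can be
checked with constant error in the work needed to read them. They can be
checked with polynomially small error with an overhead of $O(\log^{1/3}n)$.
These results improve on rebuilding by known algorithms. They do not prove
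that construction is harder than checking on the word RAM. We leave open
whether linear work and polynomially small error can be achieved together,
whether a deterministic checker can match either of our bounds, and whether
the restriction on the degree and on the BWT alphabet can be removed.

\end{document}
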